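# A Neyman–Pearson lemma for stochastic Bayes factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Bayes factor (SBF) checks a model by comparing the observed Bayes factor with its distribution over posterior predictive replicates. Such checks use the data twice and are often criticized for low power. We prove that the Bayes factor, used as the checking statistic, escapes this criticism. Take any dominated model, any prior with proper posteriors, any rival model and any sample size. The check based on one posterior draw is at least as powerful, on average over the rival's prior, as every frequentist test of the same nominal level. The usual check, run at threshold $2\alpha$, has at most twice the type II error of the best level-$\alpha$ test. For compact models with continuous data and identifiable mixtures, one posterior draw is the most on which a check can condition while keeping the first guarantee.

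We also bound the frequentist level. For a regular model with $d$ parameters, the usual check asymptotically exceeds its nominal level by at most a factor of order $\sqrt d\,2^{d/2}$, uniformly over rivals. In the Gaussian linear model with known variance and a flat prior, this bound holds at every sample size and its order is sharp. In that model the SBF attains the optimal trade-off between the two errors, against every rival, within factors depending only on $d$.

## 1 Introduction

The Bayes factor (BF) between two models $\mathcal M_1$ and $\mathcal M_2$ is the ratio of their marginal likelihoods. Its numerical value depends strongly on the priors, and with improper priors it contains an arbitrary constant. García-Donato and Chen (2005) proposed to judge it against its prior predictive distribution. Egidi and Ntzoufras (2026), following a suggestion that they credit to C. P. Robert, use posterior predictive replicates and call the resulting distribution the *stochastic Bayes factor*. They declare a model *compatible* with the data when the observed BF is not in the tails of its SBF.

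The basic question about this procedure is whether it detects a wrong model as often as the data allow. Earlier work bears on the question in four ways.

1. *Double use of the data.* Meng (1994) showed that a posterior predictive $p$-value is at most $\alpha$ with prior predictive probability at most $2\alpha$. Barber and Ramdas (2026) extended this to finitely many replicates. For asymptotically normal statistics, Robins et al. (2000) showed that these $p$-values can be very conservative and have little local power.

2. *Proposed remedies.* One can condition on a statistic (Bayarri and Berger, 2000), on a training sample (Moran et al., 2024), on one posterior draw (Johnson, 2007; Gosselin, 2011), or on many draws (Bhaduri et al., 2025). Egidi and Ntzoufras suggest a training sample as future work.

3. *Optimal tests.* The most powerful test of a composite null is a BF under a least favourable prior, when such a prior exists (Lehmann and Romano, 2005, Section 3.8). This prior depends on the rival and the level, and usually has to be found numerically (Elliott et al., 2015). Andrews and Ploberger (1994) prove asymptotic optimality of BF-type tests against local parametric alternatives.

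4. *General-purpose tests.* Universal inference (Wasserman et al., 2020) and growth-optimal e-values (Grünwald et al., 2024) are valid in great generality. Their type II error can exceed the optimum by an unbounded factor (Section 5.1).

We answer the question in finite samples. Theorem 1 compares the power of the SBF check, averaged over the rival's prior, with that of the best frequentist test. It needs no regularity conditions and holds for every prior on the checked model that gives proper posteriors. To our knowledge, no such comparison was previously known for a posterior predictive check.

Theorem 2 is a converse for compact models with continuous data. It shows that the guarantee characterizes how much a check may condition on. Theorem 3 bounds the frequentist level for Gaussian, strongly log-concave and asymptotically regular models, with no condition on the rival. For these models, Theorems 1 and 3 give tests that are optimal within constant factors, with no least favourable prior to compute.

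Section 2 defines the checks, and Section 3 states their properties. Section 4 gives an algorithm, Section 5 works through two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Definition of the checks and of their benchmark

The data $y$ take values in a standard Borel space with a $\sigma$-finite measure $\nu$. The model being checked is $\mathcal M_2=\{P_\theta:\theta\in\Theta\}$, with jointly measurable densities $f_\theta$ and a $\sigma$-finite prior $\pi$. Throughout, we assume
$$0<m_2(y)=\int f_\theta(y)\,\pi(d\theta)<\infty ,$$
so that the posterior is proper.

The rival $\mathcal M_1$ enters only through its marginal likelihood $m_1(y)\in[0,\infty)$. Write $B=m_1/m_2$ for the Bayes factor. The symbols $\Pr_k$ and $E_k$ denote integration against $m_k\,d\nu$ and any auxiliary randomization. They are probabilities and expectations when the prior of $\mathcal M_k$ is proper, and $\sigma$-finite integrals otherwise.

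**Definition 1 (SBF $p$-values).** Let $\tilde\theta\sim\pi(\cdot\mid y)$, let $y^*\sim P_{\tilde\theta}$, and let $\xi$ be an independent uniform variable. The *averaged* and *sampled* $p$-values of $\mathcal M_2$ are
$$p(y)=\Pr\{B(y^*)\ge B(y)\mid y\},$$
$$U=P_{\tilde\theta}\{B(y^*)>B(y)\}+\xi\,P_{\tilde\theta}\{B(y^*)=B(y)\}.$$

Neither changes when a prior is multiplied by a constant. The mid-$p$-value $\bar p=E(U\mid y)$ equals $p$ when there are no ties. If $\pi$ is proper, $U$ is exactly uniform under $\Pr_2$.

The two-sided compatibility $p$-value of Egidi and Ntzoufras is at most $p$. Every power bound for $p$ therefore applies to it.

**Definition 2 (Frequentist envelope).** A test $\psi$, with values in $[0,1]$, has level $\alpha$ if $E_\theta\psi\le\alpha$ for all $\theta\in\Theta$. The smallest type II error of such a test is
$$b(\alpha)=\inf\{E_1(1-\psi):\ \psi\text{ has level }\alpha\}.$$
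A statistic $q$ with values in $[0,1]$ is a *valid $p$-value* if $1\{q\le\alpha\}$ has level $\alpha$ for every $\alpha$.

The envelope does not depend on $\pi$. The competing test may be tailored to both the rival and the level.

## 3 Model discrimination properties

We study three properties:

- *power*, how often the check rejects $\mathcal M_2$ when $\mathcal M_1$ is true;
- *maximality*, how much a check can condition on without losing power;
- *level*, how often the check rejects $\mathcal M_2$ at a fixed true $\theta$.

### 3.1 Power

**Theorem 1 (Neyman–Pearson lemma for SBFs).** In the setting of Section 2, the following hold.

**(I)** For every $\alpha\in(0,1)$,
$$\Pr\nolimits_1(U>\alpha)\le b(\alpha).$$
Consequently, $E_1\chi(\bar p)\le E_1\chi(q)$ for every valid $p$-value $q$ and every continuous, nondecreasing, convex $\chi:[0,1]\to[0,\infty)$.

**(II)** For $0<\alpha<\beta<1$,
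$$\Pr\nolimits_1(p>\beta)\le\frac{\beta}{\beta-\alpha}\,b(\alpha).$$
The constant cannot be reduced.

**(III)** Suppose $\int m_1\,d\nu=1$. Then $m_1(y)\,p(y)\le\sup_\theta f_\theta(y)$ for every $y$. Also $E_1(pS)\le1$ for every e-variable $S$, that is, every $S\ge0$ with $\sup_\theta E_\theta S\le1$.

The proof is in Appendix A.1.

**Remark 1 (Interpretation).** Part (II) controls the ratio of type II errors, so it remains informative when they are very small. In any sequence of problems admitting tests whose level and type II error tend to zero, $p\to0$ in probability under $\mathcal M_1$. The models may be singular or nonparametric, and $\pi$ may be poorly chosen. Part (III) says that, on every data set, $p$ is at most the $p$-value $\sup_\theta f_\theta/m_1$ of mixture universal inference.

**Remark 2 (The classical bound).** For proper $\pi$, the standard lower bound on $b(\alpha)$ is the type II error of the Neyman–Pearson test of $m_2$ against $m_1$ (Lehmann and Romano, 2005; Elliott et al., 2015). The test $1\{U\le\alpha\}$ also has size $\alpha$ under $m_2$. Part (I) therefore gives a lower bound on $b(\alpha)$ that is at least as sharp, for every such prior.

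### 3.2 Maximality of one posterior draw

Let $\pi$ be proper. Generate a variable $W$, with values in a standard Borel space, from $y$ by a Markov kernel. Let $R_w$ be the law of $y$ given $W=w$ when $y\sim m_2$. The *check conditional on $W$* is
$$U_W=R_W\{B(y^*)>B(y)\}+\xi\,R_W\{B(y^*)=B(y)\}.$$
By the ordinary Neyman–Pearson lemma, no other statistic gives more power for the same $W$.

A constant $W$ gives prior predictive calibration, and $W=\tilde\theta$ gives $U$. Conditional predictive and holdout checks take $W$ to be a function of $y$.

**Definition 3 (Lossless conditioning).** $W$ is *lossless* if $\Pr_1(U_W>\alpha)\le b(\alpha)$ for every $\alpha\in(0,1)$ and every probability density $m_1$.

**Theorem 2.** Assume that:

(i) $\Theta$ is a compact metric space and $\theta\mapsto f_\theta$ is continuous in $L^1(\nu)$;

(ii) $\pi$ is a probability measure and $\nu$ has no atoms.

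Then:

**(I)** $W$ is lossless if and only if $R_w$ is a mixture of the laws $P_\theta$ for almost every $w$.

**(II)** Suppose also that distinct mixing distributions give distinct mixtures. Then $W$ is lossless if and only if it can be generated from one posterior draw, with no further access to $y$.

The proof is in Appendix A.2. In the order of Blackwell (1953), part (II) says that $\tilde\theta$ is the most informative lossless variable. Mixtures are identifiable, for example, in full-rank exponential families.

**Remark 3 (Training samples).** Under (i) and (ii), suppose $W$ is a function of $y$ whose law has no atoms, such as a continuous training sample. Given $\alpha$, compactness lets us choose $A=\{W\in D\}$ with $\Pr_2(A)>0$ and $\sup_\theta P_\theta(A)\le\alpha$. Against $m_1\propto m_21_A$ we have $b(\alpha)=0$, while $U_W=\xi$. Thus a check that avoids double use of the data can be powerless against a rival that is detectable with certainty.

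### 3.3 Frequentist level

A power guarantee is useful only if false rejections are also controlled. Put
$$\kappa_d=2\sqrt{e(d+1)}\;2^{d/2},\qquad d\ge1 .$$

**Definition 4 (Regular sequence).** A sequence of checked models with $\Theta\subset\mathbb R^d$ is *regular at $\theta_n$* if there are invertible matrices $J_n$ and statistics $\Delta_n$ with the following properties under $P_{\theta_n}$. Write $\theta=\theta_n+J_nh$.

(i) $\Delta_n\Rightarrow N(0,I_d)$, and $\log(f_\theta/f_{\theta_n})=h^\top\Delta_n-|h|^2/2+o_P(1)$ for each $h$.

(ii) The prior density of $h$, rescaled by a constant, tends to one uniformly on compact sets.

(iii) The total variation distance between the posterior of $h$ and $N(\Delta_n,I_d)$ is $o_P(1)$.

Conditions (i) and (iii) are local asymptotic normality and the Bernstein–von Mises property. Theorems 7.2 and 10.1 of van der Vaart (1998) give sufficient conditions. Nothing is assumed about the rival.

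**Theorem 3.**

**(I)** Let $\mathcal M_2$ be a Gaussian linear model with $n$ observations, known variance, $d$ linearly independent regressors and a flat prior. For all $\theta$, $\alpha$ and $m_1$,
$$P_\theta(p\le\alpha)\le\kappa_d\,\alpha .$$
If $n>d$, then for each $\theta$ and each sufficiently small $\alpha$, some probability density $m_1$ gives $P_\theta(p\le\alpha)\ge\kappa_d\alpha/31$.

**(II)** Let $\Theta\subset\mathbb R^d$ be closed and convex. Suppose the log likelihood is twice continuously differentiable and, for some $a>0$,
$$aI_d\preceq-\nabla_\theta^2\log f_\theta(y)\preceq LaI_d\qquad\text{for all }\theta,y .$$
Suppose the prior has a positive density whose supremum is at most $C$ times its infimum. There is $\kappa=\kappa(d,L,C)$ such that $P_\theta(p\le\alpha)\le\kappa\alpha$ for all $\alpha$, all $m_1$, and all $\theta\in\Theta$ at distance at least $a^{-1/2}$ from the boundary.

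**(III)** For a sequence regular at $\theta_n$,
$$\limsup_{n\to\infty}\ \sup_{\alpha,\,m_1}\ \{P_{\theta_n}(p\le\alpha)-\kappa_d\alpha\}\le0 .$$

**(IV)** In the setting of (III), fix a sequence of rivals. Suppose increasing affine transforms $T_n$ of $\log B$ satisfy
$$(\Delta_n,T_n)\Rightarrow(\Delta,\ c^\top\Delta+V),$$
where $V$ is independent of $\Delta$ and $c^\top\Delta+V$ has a continuous distribution function $F$. Then $U$ is asymptotically uniform, and
$$p\Rightarrow E\{1-F(V-c^\top Z)\mid V\},$$
with $Z\sim N(0,I_d)$ independent of $V$.

The proof is in Appendix A.3.

Part (II) covers independent samples from a full-rank exponential family, restricted to a compact convex set in the interior of its natural parameter space. There $a$ is proportional to $n$, and $\kappa$ does not depend on $n$.

Part (IV) follows the calculations of Robins et al. (2000) and Gosselin (2011). We include it to identify when no correction of the level is needed. In that case $1\{U\le\alpha\}$ has limiting size $\alpha$ and, by Theorem 1, has at least the envelope power at every $n$.

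Theorem 1(II), applied with threshold $\alpha/\kappa$ and level $\alpha/(2\kappa)$, now gives the following result.

**Corollary 1 (Optimality within constant factors).** Take $\kappa=\kappa_d$ in setting (I), or the constant $\kappa\ge1$ of setting (II). The test that rejects when $p\le\alpha/\kappa$ has rejection probability at most $\alpha$ at every $\theta$ covered by Theorem 3. Against every rival, its type II error is at most
$$2\,b\!\left(\frac{\alpha}{2\kappa}\right).$$
In setting (III) the same holds with $\kappa=\kappa_d$, the level statement being asymptotic.

**Remark 4 (Non-uniformity of $p$).** Theorem 2 of Egidi and Ntzoufras (2026) states that a true model is $\epsilon$-compatible with limiting probability $1-2\epsilon$. That conclusion needs a further condition, such as $c=0$ in (IV).

For example, let $y_i\sim N(\theta,1)$, with $\theta=0$ under $\mathcal M_1$ and $\theta\sim N(0,1)$ under $\mathcal M_2$. Then $\log B$ is affine in $\bar y^2$. At a true $\theta\ne0$, the delta method gives $V=0$ and $c\neq0$. Hence $p\to1/2$, and the probability of compatibility tends to one.

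## 4 An algorithm for model discrimination

The sampled check needs one change to the algorithm of Egidi and Ntzoufras: the parameter is drawn once, outside the loop over replicates.

**Algorithm 1 (Checking $\mathcal M_2$ against $\mathcal M_1$).**

*Inputs:* data $y$, a number $T$ of replicates, and an integer $1\le k\le T$.

1. Draw $\tilde\theta\sim\pi(\cdot\mid y)$.
2. Draw $y^{*(1)},\dots,y^{*(T)}$ independently from $P_{\tilde\theta}$, and compute their Bayes factors.
3. Rank these together with $B(y)$ in decreasing order, breaking ties at random.

*Output:* declare $\mathcal M_2$ incompatible if the rank of $B(y)$ is at most $k$.

For proper $\pi$, the rejection probability under $m_2$ is exactly $k/(T+1)$. Given $U$, the number of replicates ranked above $B(y)$ is binomial with parameters $T$ and $U$. Theorem 1(I) therefore bounds the type II error by $E\,b(\Lambda)$, where $\Lambda\sim\mathrm{Beta}(k,T+1-k)$.

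Checking each model in turn gives selection rules.

**Corollary 2.** Suppose all priors are proper and all marginal likelihoods are positive and finite.

**(I)** With two models, compute the averaged $p$-value of each against the other, and select the model with the larger value. Suppose some test has error at most $\delta$ at every parameter value of both models. Then this rule has error at most $(3+2\sqrt2)\delta$ under each of $m_1$ and $m_2$.

**(II)** With finitely many models and prior weights $w_j$, compute $U_k$ for $\mathcal M_k$ against $\sum_{j\ne k}w_jm_j$. The set $\{k:U_k>\alpha\}$ contains the true model with prior predictive probability $1-\alpha$. Its expected number of false models is no larger than that of any model confidence set with coverage at least $1-\alpha$ at every parameter value.

The proof is in Appendix A.4. By (I), selection by compatibility attains, on prior average, every error exponent that is attainable uniformly.

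## 5 Applications

Write $\phi_s$ for the density of $N(0,sI)$ in the relevant dimension.

### 5.1 Checking the smaller of two nested regressions

In canonical form with known variance, we observe independent $x\sim N(h,I_d)$ and $v\sim N(\gamma,1)$. Model $\mathcal M_2$ sets $\gamma=0$ and has a flat prior on $h$. Model $\mathcal M_1$ has the unit-information prior $(h,\gamma)\sim N(0,nI_{d+1})$. Then
$$\log B=\frac{nv^2-|x|^2}{2(n+1)}+\text{const}.$$
At $h=\sqrt n\,\theta$ with $\theta$ fixed, Theorem 3(IV) applies with $c=0$, so $p$ and $U$ are asymptotically uniform.

Under $m_1$ we have $v\sim N(0,n+1)$. The $z$-test therefore shows that $b(\alpha)=O(n^{-1/2})$. By Theorem 1, both SBF checks have type II error $O(n^{-1/2})$ at every fixed threshold.

The growth-optimal e-value here is the BF with the same normal prior on $h$ in both models, namely $\phi_{n+1}(v)/\phi_1(v)$. It exceeds one only if $v^2>\log(n+1)$. The universal inference statistic $m_1/\sup_hf_h$ exceeds one only if $v^2>(d+1)\log(n+1)$. At every fixed level, both tests have type II error at least of order $\sqrt{\log n/n}$. Neither satisfies a bound like Corollary 1 with constants independent of $n$.

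### 5.2 Checking the larger model

Now observe only $x$. Let $\mathcal M_2$ have the prior $h\sim N(0,nI_d)$, and let $\mathcal M_1$ set $h=0$. The BF decreases in $|x|$, and its prior predictive $p$-value is
$$\Pr\{\chi^2_d\le|x|^2/(n+1)\mid x\}.$$
At $h=0$, which belongs to $\mathcal M_2$, this is $O_P(n^{-d/2})$. Prior predictive calibration is lossless, but its frequentist size here tends to one at every fixed threshold. For posterior predictive calibration, Theorem 3(III) bounds the limiting size by $\kappa_d\alpha$.

## 6 Discussion

The results give a reason to pair the Bayes factor with posterior predictive replication. With no conditioning, the frequentist level can fail by a factor that grows with $n$. Under the assumptions of Theorem 2, conditioning on more than one posterior draw loses power against some rival. Posterior predictive replication keeps the power. In the regular models of Theorem 3, its averaged $p$-value inflates the level by at most about $\sqrt2$ per parameter.

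Three limitations remain. First, power is averaged over the rival's prior, so alternatives with little prior weight may still be missed. If that prior is improper, Theorem 1 is informative only when $b(\alpha)$ is finite.

Second, Theorem 1 holds for singular and nonparametric checked models, but Theorem 3 does not cover them. Corollary 1 should not be assumed for such models.

Third, exponential growth in $d$ is unavoidable when all rivals are allowed. It would be useful to find conditions on the rival, in growing dimension, under which the factor disappears as it does in Theorem 3(IV).

## Appendix: Proofs

### A.1 Proof of Theorem 1

We use the identity
$$m_1(y)\,\pi(d\theta\mid y)=B(y)f_\theta(y)\,\pi(d\theta).\tag{1}$$
Let $\psi$ be any test of level $\alpha$.

**(I)** Put $\psi_\theta(y)=\Pr(U\le\alpha\mid y,\tilde\theta=\theta)$. When $y\sim P_\theta$, the variable $U$ computed at $\tilde\theta=\theta$ is uniform. Hence $E_\theta\psi_\theta=\alpha$.

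Let $c_\theta\in[0,\infty)$ be an upper $\alpha$-quantile of $B$ under $P_\theta$. Then, $P_\theta$-almost surely, $\psi_\theta=1$ on $\{B>c_\theta\}$ and $\psi_\theta=0$ on $\{B<c_\theta\}$. Therefore
$$B(1-\psi)\ge B(1-\psi_\theta)+c_\theta(\psi_\theta-\psi).$$
The last term has nonnegative $P_\theta$-expectation. Integrating over $\pi$ and using (1),
$$\Pr\nolimits_1(U>\alpha)=\int E_\theta\{B(1-\psi_\theta)\}\,d\pi\le\int E_\theta\{B(1-\psi)\}\,d\pi=E_1(1-\psi).$$
Take the infimum over $\psi$.

For a valid $q$, it follows that $\Pr_1(U>\alpha)\le\Pr_1(q>\alpha)$ for all $\alpha\in(0,1)$. Thus $E_1\chi(U)\le E_1\chi(q)$. Jensen's inequality, applied conditionally on $y$, gives $E_1\chi(\bar p)\le E_1\chi(U)$.

**(II)** The posterior predictive law is a mixture of the $P_\theta$, so $E\{\psi(y^*)\mid y\}\le\alpha$. Restricting to the event $B(y^*)\ge B(y)$ gives
$$E[B(y^*)\{1-\psi(y^*)\}\mid y]\ge B(y)\{p(y)-\alpha\}_+ .$$
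Multiply by $\psi(y)m_2(y)$ and integrate:
$$E_1\{\psi\,(p-\alpha)_+\}\le\int E_\theta\psi\;E_\theta\{B(1-\psi)\}\,d\pi\le\alpha E_1(1-\psi).$$
Consequently,
$$\Pr\nolimits_1(p>\beta)\le E_1(1-\psi)+\frac{E_1\{\psi\,(p-\alpha)_+\}}{\beta-\alpha}\le\frac{\beta}{\beta-\alpha}E_1(1-\psi).$$

For sharpness, let $\mathcal M_2$ be the single uniform law on $(0,1)$. Let $m_1$ be uniform on $(0,\beta')$, where $\beta<\beta'<1$. Then $\Pr_1(p>\beta)=1$ and $b(\alpha)=1-\alpha/\beta'$. Let $\beta'\downarrow\beta$.

**(III)** The measure $\mu(d\theta)=(E_\theta B)\,\pi(d\theta)$ has total mass $\int m_1\,d\nu=1$. Markov's inequality gives
$$m_1(y)p(y)\le m_2(y)E\{B(y^*)\mid y\}=\int f_\theta(y)\,\mu(d\theta).$$
Bound the integral by $\sup_\theta f_\theta(y)$ for the first claim. Multiply by $S(y)$ and integrate for the second. ∎

### A.2 Proof of Theorem 2

Let $\lambda$ be the law of $W$ under $m_2$. Under $m_1$, the joint law of $(y,W)$ is $B(y)R_w(dy)\lambda(dw)$.

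**(I), sufficiency.** If $R_w$ is a mixture of the $P_\theta$, every level-$\alpha$ test satisfies $\int\psi\,dR_w\le\alpha$. The proof of Theorem 1(I) then applies with $(R_w,\lambda)$ in place of $(P_\theta,\pi)$.

**(I), necessity.** Suppose $W$ is lossless, and write $s(A)=\sup_\theta P_\theta(A)$. We first show that, for each measurable $A$,
$$R_w(A)\le s(A)\quad\text{for }\lambda\text{-almost every }w.\tag{2}$$
This is immediate if $\Pr_2(A)=0$ or $s(A)=1$. Otherwise take $\alpha=s(A)$ and $m_1=m_21_A/\Pr_2(A)$. The test $1_A$ shows that $b(\alpha)=0$. On $A$ we have $U_W=\xi R_W(A)$, so
$$0=\Pr\nolimits_1(U_W>\alpha)=\frac{1}{\Pr_2(A)}\int\{R_w(A)-\alpha\}_+\,\lambda(dw).$$
This proves (2).

We next pass from sets to functions. Fix a measurable $\psi$ with values in $[0,1]$ and a set $D$ with $\lambda(D)>0$. The average $R_D$ of $R_w$ over $D$ is dominated by $\nu$, so it has no atoms. By (2), $R_D(A)\le s(A)$ for all $A$.

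Choose a finite $\eta$-net of $\{P_\theta\}$ in total variation. For finitely many atomless finite measures, there is a set $A$ whose indicator has the same integral as $\psi$ under each of them (Dvoretzky et al., 1951). Apply this to $R_D$ and the net:
$$\int\psi\,dR_D=R_D(A)\le s(A)\le\sup_\theta E_\theta\psi+\eta .$$
Since $\eta$ and $D$ are arbitrary,
$$\int\psi\,dR_w\le\sup_\theta E_\theta\psi\quad\text{for almost every }w.\tag{3}$$

Identify the sample space with $[0,1]$ by a Borel isomorphism. Outside one null set, (3) holds for a countable uniformly dense family of continuous functions into $[0,1]$. By approximation and affine rescaling, it holds for all continuous real functions. The set of mixtures is convex, and it is weakly compact by assumption (i). The separation theorem now places $R_w$ in this set.

**(II)** Suppose $W$ is generated from $\tilde\theta$ alone. Under $m_2$, the law of $y$ given $\tilde\theta$ is $P_{\tilde\theta}$. Hence $R_w=E(P_{\tilde\theta}\mid W=w)$ is a mixture, and $W$ is lossless.

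Conversely, let $R_w=\int P_\theta\,\rho_w(d\theta)$. The mixing map is a continuous injection on a compact space. Its inverse is therefore continuous, and $w\mapsto\rho_w$ is measurable. Identifiability gives $\int\rho_w\,\lambda(dw)=\pi$.

Generate $W\sim\lambda$, then $\theta\sim\rho_W$, then $y\sim P_\theta$. The pair $(y,W)$ has its original law, and $\theta$ is a posterior draw given $y$. Moreover, $W$ and $y$ are independent given $\theta$. This is the required representation. ∎

### A.3 Proof of Theorem 3

The main tool is a local form of Meng's bound. For a proper prior, his bound is the case $g\equiv1$.

**Lemma 1.** Let $G$ be an event. Suppose $g\ge0$ satisfies $E\{g(\theta)\mid y\}\ge1$ for all $y\in G$. Then
$$\Pr\nolimits_2(G\cap\{p\le\alpha\})\le2\alpha\int g^2\,d\pi .$$

*Proof.* Take $A\subset G\cap\{p\le\alpha\}$ with $\Pr_2(A)<\infty$. The joint measure of $(y,y^*)$ is $\int P_\theta\otimes P_\theta\,d\pi$, which is symmetric. At least half its mass on $A\times A$ has $B(y^*)\ge B(y)$. Hence
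$$\tfrac12\int P_\theta(A)^2\,d\pi\le E_2(p1_A)\le\alpha\Pr\nolimits_2(A).$$
By the assumption on $g$ and the Cauchy–Schwarz inequality,
$$\Pr\nolimits_2(A)\le\int g(\theta)P_\theta(A)\,d\pi\le\Big(\int g^2d\pi\Big)^{1/2}\{2\alpha\Pr\nolimits_2(A)\}^{1/2}.$$
Rearrange, and exhaust the event by sets of finite measure. ∎

**(I), upper bound.** Transform the data into $x\sim N(h,I_d)$ and an independent ancillary residual, with true value $h=0$. Normalize the prior to be Lebesgue measure in $h$. The posterior is $N(x,I_d)$, and $f_0/m_2=\phi_1(x)$.

Fix $s>1$ and put $\delta=(s-1)/(s+1)$. For $G_t=\{|x|^2/2\le t\}$, take
$$g(h)=\{2\pi(1+s)\}^{d/2}e^{t/(1+s)}\phi_s(h).$$
Since $E\{\phi_s(h)\mid y\}=\phi_{1+s}(x)$, Lemma 1 applies. Direct integration gives
$$\int g^2\,dh=\Big(\frac{4\pi}{1-\delta^2}\Big)^{d/2}e^{(1-\delta)t}.$$
Now $\phi_1(x)=(2\pi)^{-d/2}\int_0^\infty1_{G_t}\,e^{-t}dt$. Therefore
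$$P_0(p\le\alpha)\le2\alpha\,2^{d/2}(1-\delta^2)^{-d/2}\,\delta^{-1}.\tag{4}$$
Choose $\delta^2=1/(d+1)$ and use $(1+1/d)^{d/2}\le\sqrt e$.

**(I), lower bound.** Since $n>d$, some function $\zeta$ of the residual is uniform on $(0,1)$. Put $\rho=|x|^2$, and let $k_d$ be the $\chi^2_d$ density. Set $c_0=\alpha2^{d/2}/(4\sqrt e)$, with $\alpha$ small enough that $c_0\le k_d$ on $[\sqrt d,2\sqrt d]$. Define
$$A=\{\sqrt d\le\rho\le2\sqrt d,\ \zeta\le c_0/k_d(\rho)\},\qquad m_1\propto m_2\,e^{-\rho}1_A .$$
This $m_1$ is integrable because $x$ is bounded on $A$. Under $P_0$ restricted to $A$, the variable $\rho$ has constant density $c_0$ and the direction of $x$ is uniform. In particular, $P_0(A)=c_0\sqrt d$.

The posterior predictive density relative to $P_0$ is
$$\frac{\phi_2(x^*-x)}{\phi_1(x^*)}=2^{-d/2}\exp\Big\{\frac{\rho^*-\rho}{4}+\frac{x^\top x^*}{2}\Big\}.$$
A uniform unit vector $\omega$ satisfies $Ee^{t\omega_1}\le e^{t^2/(2d)}$, by comparison of even moments. For $y,y^*\in A$, the average of $e^{x^\top x^*/2}$ over the direction of $x^*$ is thus at most $e^{\rho\rho^*/(8d)}\le\sqrt e$.

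For $y\in A$, the event $B(y^*)\ge B(y)$ is $\{y^*\in A,\ \rho^*\le\rho\}$. Hence
$$p(y)\le c_02^{-d/2}\sqrt e\int_{-\infty}^{\rho}e^{(\rho^*-\rho)/4}\,d\rho^*=\alpha .$$
It follows that $P_0(p\le\alpha)\ge c_0\sqrt d\ge\kappa_d\alpha/(8e\sqrt2)$, and $8e\sqrt2<31$.

**(II)** Let $\theta_0$ be the true value and put $h=\sqrt a(\theta-\theta_0)$. The parameter set $H$ contains the unit ball. The log likelihood $\ell$ has Hessian between $-LI_d$ and $-I_d$. Rescale the prior density to lie in $[1,C]$. Below, $c_1,c_2>0$ depend only on $(d,L,C)$.

Let $\hat h$ maximize $\ell$ over $H$, and put $r=|\hat h|$. Strong concavity gives $\ell(\hat h)\ge\ell(0)+r^2/2$. Concavity then gives $\ell(\hat h/2)\ge\ell(0)+r^2/4$.

The ball of radius $1/2$ about $\hat h/2$ lies in $H$. The average of $\ell$ over it is at least $\ell(\hat h/2)-L/8$. By Jensen's inequality,
$$m_2(y)\ge c_1f_{\theta_0}(y)\,e^{r^2/4}.\tag{5}$$

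Optimality of $\hat h$ and strong concavity give $(h-\hat h)^\top\nabla\ell(h)\le-|h-\hat h|^2$. Apply the divergence theorem to $(h-\hat h)e^{\ell(h)}$ on $H$. The boundary term is nonnegative because $H$ is convex, so
$$\int_H|h-\hat h|^2e^{\ell}\,dh\le d\int_He^\ell\,dh .$$
Thus $E(|h-\hat h|^2\mid y)\le Cd$. The posterior gives mass at least $1/2$ to $\{|h|\le r+\sqrt{2Cd}\}$.

Apply Lemma 1 with $G_j=\{j\le r<j+1\}$ and $g=2\cdot1\{|h|\le j+1+\sqrt{2Cd}\}$. This gives $\Pr_2(G_j\cap\{p\le\alpha\})\le c_2\alpha(j+1)^d$. With (5),
$$P_{\theta_0}(p\le\alpha)\le\frac{c_2}{c_1}\,\alpha\sum_{j\ge0}(j+1)^de^{-j^2/4}.$$

**(III)** Rescale the prior as in condition (ii), and fix $\eta>0$. Choose $R$ so that $|\Delta_n|\le R$ with limiting probability greater than $1-\eta/2$.

For each $h$, condition (i) shows that
$$D_n(h)=\Big\{1-\frac{f_{\theta_n+J_nh}}{f_{\theta_n}}\,e^{-h^\top\Delta_n+|h|^2/2}\Big\}_+$$
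tends to zero in probability. Since $0\le D_n\le1$, its integral over any fixed ball tends to zero in mean.

Bound $m_2/f_{\theta_n}$ below by integrating over a large ball $\{|h|\le R'\}$, and note that $\int e^{h^\top\Delta-|h|^2/2}dh=1/\phi_1(\Delta)$. Together with (iii), this gives, for all large $n$, an event $\Omega_n$ of probability at least $1-\eta$ on which
$$\frac{f_{\theta_n}}{m_2}\le(1+\eta)\phi_1(\Delta_n),\qquad E\big[\phi_s(h)1\{|h|\le R'\}\mid y\big]\ge\frac{\phi_{1+s}(\Delta_n)}{1+\eta}.$$
Here $s$ is as chosen in (I). The event does not depend on $\alpha$ or $m_1$. The prior density is eventually at most $1+\eta$ on the ball.

Repeat the derivation of (4) with $G_t=\Omega_n\cap\{|\Delta_n|^2/2\le t\}$, multiplying $g$ by $(1+\eta)1\{|h|\le R'\}$. The result is
$$P_{\theta_n}(p\le\alpha)\le\eta+(1+\eta)^4\kappa_d\alpha .$$
Let $n\to\infty$ and then $\eta\to0$.

**(IV)** Fix $h$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(\Delta_n,T_n)$ under $P_{\theta_n+J_nh}$ is its null limit tilted by $e^{h^\top\Delta-|h|^2/2}$. The distribution function of $T_n$ therefore converges to $F(\cdot-c^\top h)$. The convergence is uniform because $F$ is continuous.

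By (iii), the posterior draw $\tilde h$ satisfies
$$(\Delta_n,T_n,\tilde h)\Rightarrow(\Delta,\ c^\top\Delta+V,\ \Delta+Z).$$
Its marginal law converges in total variation to $N(0,2I_d)$, by (iii) and Scheffé's lemma. Dominated convergence thus lets us substitute $\tilde h$ for $h$:
$$U=1-F(T_n-c^\top\tilde h)+o_P(1)\Rightarrow1-F(V-c^\top Z).$$
The limit is uniform, since $V-c^\top Z$ has distribution function $F$.

The same approximation holds with $\xi$ replaced by one. Taking its conditional expectation given $y$ and using (iii),
$$p=\int\{1-F(T_n-c^\top\Delta_n-c^\top z)\}\phi_1(z)\,dz+o_P(1).$$
Since $T_n-c^\top\Delta_n\Rightarrow V$, the stated limit follows. ∎

### A.4 Proof of Corollary 2

**(I)** Let $p_k$ be the averaged $p$-value of $\mathcal M_k$. We may assume $0<\delta<1/2$: larger values are trivial, and $\delta=0$ follows by a limit. An error under $\mathcal M_1$ requires $p_1\le\beta$ or $p_2>\beta$. Lemma 1 with $g\equiv1$ and Theorem 1(II) bound its probability by
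$$2\beta+\frac{\beta\delta}{\beta-\delta}.$$
Take $\beta=(1+2^{-1/2})\delta$. The argument under $\mathcal M_2$ is symmetric.

**(II)** Each $U_k$ is uniform under $m_k$, which gives the coverage. The expected number of false models in a set $\mathcal C$ is
$$\sum_k\int\Pr(k\in\mathcal C\mid y)\sum_{j\ne k}w_jm_j(y)\,d\nu .$$
For a frequentist confidence set, excluding $k$ is a level-$\alpha$ test of $\mathcal M_k$. Apply Theorem 1(I) to each term. ∎
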